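# How far can momentum accelerate HBNET-GIANT? Lower bounds and a periodic schedule with the optimal network exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** HBNET-GIANT is a distributed Newton-type method that applies heavy-ball momentum to the decision variable and averages its gradient tracker by plain gossip. Its authors asked whether the momentum gives provable local acceleration. We determine the best possible exponent of the spectral gap $\delta$ in its local rate, for symmetric positive semidefinite weights and $C^2$ strongly convex objectives.

Constant parameters need order $1/\delta$ iterations per digit of accuracy. When the local Hessians agree at the optimum, constant momentum gains at most a factor $2+O(\delta)$. Periodic parameters do much better. For arbitrary local Hessians with condition number $\kappa\le1/\delta$, we construct a schedule of signed step-sizes and momentum coefficients under which the unchanged recursion locally needs $O_\varepsilon(\kappa\,\delta^{-1/2-\varepsilon})$ iterations per digit, for any $\varepsilon>0$. We also show that every periodic schedule needs at least $\frac14\sqrt{\kappa/\delta}-\frac12$ iterations per digit in the worst case. The exponent $1/2$ of $1/\delta$ is therefore optimal for each fixed $\kappa$. The joint dependence on $\kappa$ and $\delta$ remains open.

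## I. Introduction

Gradient tracking [4] lets a network of agents minimize a sum of local objectives by talking only to their neighbours. Network-GIANT [2], a serverless version of GIANT [3], multiplies the tracked gradient by the inverse local Hessian. Global and local rates for it appear in [5]. Das, Schenato and Dey [1] added a heavy-ball term [6], following the first-order method of [7], and called the result HBNET-GIANT. They gave conditions for linear convergence, observed a speed-up of two or more in experiments, and left local acceleration open.

For first-order methods, the optimal communication complexity is of order $\sqrt{\kappa/\delta}$ per digit [8]. It is attained globally in [9]–[11], by methods that change how the auxiliary variables are mixed. In contrast, the exact worst-case rates of standard gradient tracking with a constant step-size [12] show no acceleration in $\delta$. The tracker of HBNET-GIANT is multiplied by the weight matrix once per iteration and has no momentum of its own. One would thus expect $1/\delta$ to be a barrier. We show that it is a barrier for constant parameters, and that periodic parameters break it.

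Several of our tools have precedents. Chebyshev step-sizes go back to Young [13]. Their recursive orderings and stability were studied in [14], [15], and related schedules appear in [16]. Negative step-sizes are used for saddle problems in [17], and heavy-ball averaging is analyzed in [18]. That periodic feedback can overcome limits of time-invariant feedback is classical [19]. Lower bounds through polynomial dependence on the instance follow [20]. The new ingredient is a *pulse* that uses the momentum of the decision variable to take a long gossip step on the tracker, even when the Hessians do not commute with the weights.

### Our contributions

All results concern the local time constant, that is, the asymptotic number of iterations per factor $e$ of accuracy, under the assumptions of §II-B.

- **Constant parameters.** If the local Hessians agree at the optimum, then on every network with gap $\delta<1$ the convergence factor exceeds $1-\delta$. Momentum gains at most a factor $2+O(\delta)$ over tuned Network-GIANT (Theorem 3.1).
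- **All periodic schedules.** The worst-case time constant is at least $\frac14\sqrt{\kappa/\delta}-\frac12$, already for two agents with scalar quadratic objectives (Theorem 3.2).
- **An accelerating schedule.** For arbitrary local Hessians, a schedule with signed parameters has time constant at most
$$C_\varepsilon\min\{\kappa,1/\delta\}\,\max\{\kappa,1/\delta\}^{1/2+\varepsilon}$$
(Theorem 4.4). It depends only on $\varepsilon,\kappa,\delta$. Thus the optimal exponent of either $\kappa$ or $1/\delta$ is $1/2$ when the other is fixed.
- **Bounded nonnegative parameters.** For identical Hessians at the optimum and small $\delta$, such parameters attain the exact order $\delta^{-1/2}$ (Proposition 5.1).

### Organization

§II defines the local rate, and §III proves the lower bounds. §IV constructs and analyzes the schedule. §V treats identical Hessians, and §VI concludes. Two lemmas are proved in the appendices.

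### Notations

Norms are Euclidean or spectral, and $\operatorname{spr}$ is the spectral radius. Local vectors are stacked into one vector, on which the weight matrix $W$ acts as $W\otimes I$. We write $\Pi$ for the orthogonal projection onto the consensus subspace, $\Delta:=I-W$, and $\Delta^+$ for the pseudoinverse of $\Delta$.

## II. Problem formulation

### A. Problem description

Agents $1,\dots,n$ seek the minimizer $x^*$ of $\frac1n\sum_if_i$ on $\mathbb R^d$. They run the recursion of [1], with parameters that may depend on time:
$$
\begin{aligned}
x_i(t+1)&=\sum_jw_{ij}x_j(t)-\eta_t[\nabla^2f_i(x_i(t))]^{-1}s_i(t)+\beta_t\big(x_i(t)-x_i(t-1)\big),\\
s_i(t+1)&=\sum_jw_{ij}s_j(t)+\nabla f_i(x_i(t+1))-\nabla f_i(x_i(t)).
\end{aligned}\tag{1}
$$
A *schedule* is a periodic sequence $(\eta_t,\beta_t)\in\mathbb R^2$, common to all agents and fixed in advance. We consider states that satisfy the tracking identity $\sum_is_i=\sum_i\nabla f_i(x_i)$, which (1) preserves.

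### B. Standing assumptions

Fix $\kappa\ge1$ and $\delta\in(0,1)$.

**Assumption 2.1 (Weights).** $W$ is symmetric, doubly stochastic and positive semidefinite, and $\sigma_w:=\|W-\Pi\|\le1-\delta$.

Any symmetric doubly stochastic $W$ becomes positive semidefinite when replaced by $(I+W)/2$.

**Assumption 2.2 (Objectives).** Each $f_i$ is $C^2$ and strongly convex. For some $H_0\succ0$, the matrices $H_i:=\nabla^2f_i(x^*)$ satisfy $H_0\preceq H_i\preceq\kappa H_0$.

For $\mu$-strongly convex, $L$-smooth objectives one may take $H_0=\mu I$ and $\kappa=L/\mu$. When the local Hessians are similar, $\kappa$ can be much smaller than $L/\mu$. The case $\kappa=1$ means that they agree at $x^*$.

### C. The local rate

Shift $x^*$ to the origin and put $H=\operatorname{diag}(H_1,\dots,H_n)$. The linearization of (1) is
$$
x^+=Wx-\eta H^{-1}s+\beta(x-x^-),\qquad s^+=Ws+H(x^+-x).\tag{2}
$$
It acts on the invariant subspace $\mathcal Z=\{(x,x^-,s):\Pi(s-Hx)=0\}$, and it is exact for quadratic objectives. Let $\mathcal M$ be the map of $\mathcal Z$ over one period, of length $\ell$. Define the *convergence factor* and the *time constant* by
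$$\rho:=\operatorname{spr}(\mathcal M)^{1/\ell},\qquad \mathcal T:=1/\ln(1/\rho),$$
with $\mathcal T=\infty$ if $\rho\ge1$.

**Lemma 2.3.** *If $\rho<\rho'<1$, then (1) converges as $O(\rho'^t)$ from every state that satisfies the tracking identity and is sufficiently close to $(x^*,x^*,0)$.*

*Proof.* Each iteration is differentiable at this fixed point, with derivative (2), because the Hessians are continuous and $s=0$ there. A state at distance $r$ that satisfies the tracking identity lies within $o(r)$ of $\mathcal Z$. Choose $j$ with $\|\mathcal M^j\|<\rho'^{j\ell}$. For small $r$, running $j$ periods of (1) multiplies the distance by at most $\rho'^{j\ell}$. ∎

The usual initialization $s_i(0)=\nabla f_i(x_i(0))$ need not make $s$ small. If the $x_i(0)$ are close enough to $x^*$, finitely many preliminary iterations with $\eta=\beta=0$ bring the state into this neighbourhood.

## III. Lower bounds

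### A. Constant parameters

When $\kappa=1$, replacing $s$ by $H^{-1}s$ splits (2) into scalar systems, one for each eigenvalue $\lambda$ of $W$:
$$
x^+=\lambda x-\eta s+\beta(x-x^-),\qquad s^+=\lambda s+x^+-x.\tag{3}
$$
For $\lambda=1$, membership in $\mathcal Z$ means $s=x$. For $\beta=0$ this is the decomposition used in [12].

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $\kappa=1$ and $\sigma_w>0$. Then every constant pair $(\eta,\beta)\in\mathbb R^2$ has $\rho>\sigma_w$.*

*If $\sigma_w\ge\sqrt2-1$, the pair $((1-\sigma_w)/2,\,0)$ has $\rho=(1+\sigma_w)/2$. In that case constant momentum reduces the best time constant by a factor smaller than*
$$\frac{\ln\sigma_w}{\ln((1+\sigma_w)/2)}=2+O(1-\sigma_w).$$

*Proof.* The consensus mode has characteristic polynomial $z^2-(1+\beta-\eta)z+\beta$, which equals $\eta$ at $z=1$. Hence $\rho\ge1$ if $\eta\le0$. A mode $\lambda<1$ has characteristic polynomial
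$$P_\lambda(z)=(z-\lambda)\big(z^2-(\lambda+\beta)z+\beta\big)+\eta z(z-1).$$
For $\eta>0$ and $\lambda=\sigma_w$ we have $P_\lambda(\lambda)<0<P_\lambda(1)$. So there is a root in $(\sigma_w,1)$.

Now take $\beta=0$ and $\eta=(1-\sigma_w)/2$. The consensus mode has spectral radius $1-\eta$. For $0\le\lambda\le\sigma_w$, consider $P_\lambda(z)/z=(z-\lambda)^2+\eta(z-1)$. It is negative at $\lambda$ and nonnegative at $1-\eta$. At $-(1-\eta)$ it is at least $2(1-\eta)^2-1\ge0$. Both roots therefore lie in $[-(1-\eta),1-\eta]$. ∎

### B. Periodic parameters

**Theorem 3.2.** *Put $m_0=(\kappa+1)^2/(4\kappa)$ and $\chi=m_0/\delta$. For every schedule there is an instance satisfying Assumptions 2.1 and 2.2, with two agents and scalar quadratic objectives, for which*
$$\rho\ge\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad\text{and hence}\qquad\mathcal T\ge\frac{\sqrt\chi-1}2\ge\frac14\sqrt{\frac\kappa\delta}-\frac12 .$$

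*Proof.* Take $\Delta=b(I-\Pi)$ with $\delta\le b\le1$, and $H=\operatorname{diag}(1+a,1-a)$ with $0\le a\le\frac{\kappa-1}{\kappa+1}$. Then $m:=1/(1-a^2)$ ranges over $[1,m_0]$.

Use the variable $p=H^{-1}s$ and the basis $(1,1),(1,-1)$. For $a>0$, multiply the second coordinate of every vector by $a$. With $\zeta:=bm$, system (2) becomes
$$
x^+=\begin{pmatrix}1&0\\0&1-b\end{pmatrix}x-\eta p+\beta(x-x^-),\qquad
p^+=\begin{pmatrix}1-b+\zeta&\zeta\\ b-\zeta&1-\zeta\end{pmatrix}p+x^+-x .
$$
The subspace $\mathcal Z$ becomes $\{p_1+p_2=x_1+x_2\}$. It has dimension five and is invariant for all real $(b,\zeta)$. By continuity, these formulas also give the correct characteristic polynomial of $\mathcal M$ when $a=0$.

Let $b$ be the affine function of $\zeta$ with $b(\delta)=\delta$ and $b(m_0)=1$. For $\zeta\in[\delta,m_0]$ we have $\delta\le b\le1$ and $b\le\zeta\le m_0b$, so the instance is admissible. Let $\bar\rho$ be the largest convergence factor on this segment.

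Each iteration is affine in $\zeta$. Thus $\operatorname{tr}\mathcal M(\zeta)^j$ is a polynomial of degree at most $j\ell$, bounded in modulus by $5\bar\rho^{j\ell}$ on $[\delta,m_0]$. Chebyshev's extremal inequality gives
$$|\operatorname{tr}\mathcal M(0)^j|\le5\Big(\bar\rho\,\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^{j\ell}.$$

At $\zeta=0$ the coordinates $(x_1,x_1^-,p_1)$ evolve on their own, and every iteration fixes $(1,1,0)$. This triple extends to a vector of $\mathcal Z$, so $\operatorname{spr}\mathcal M(0)\ge1$. Since $\operatorname{spr}\mathcal M=\limsup_j|\operatorname{tr}\mathcal M^j|^{1/j}$, the bound on $\rho$ follows. The bound on $\mathcal T$ follows from $\ln(1+y)\le y$. ∎

## IV. Scheduled HBNET-GIANT and its analysis

### A. Key steps of the schedule

Fix $\varepsilon>0$, and choose $\alpha\in[3/2,2)$ with $1/\alpha\le(1+\varepsilon)/2$. For an integer $M\ge2$ put $K=M^\alpha$. Let
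$$Q(x)=\prod_{i=1}^{M-1}(1-x/a_i)$$
be the Chebyshev polynomial of the interval $[1/K,2]$, normalized by $Q(0)=1$. On that interval, $|Q|\le2e^{-2(M-1)/\sqrt{2K}}$. Because $\alpha<2$, we can fix $M$ so large that
$$\max_{[1/K,2]}|Q|\le K^{-3},\qquad \frac{5\ln3}{\ln K}\le\frac\varepsilon2 .\tag{4}$$

For $k\ge1$, let $M^{\nu(k)}$ be the largest power of $M$ that divides $k$. Let $i$ be the lowest nonzero base-$M$ digit of $k$, and set
$$h_k:=K^{\nu(k)}/a_i,\qquad\text{so that}\qquad \tfrac12K^{\nu(k)}\le h_k\le K^{\nu(k)+1}.$$

Put $R=\max\{\kappa,1/\delta\}$, and let $J$ be the least integer with $K^J\ge2R$. Set $N=M^J$ and $\theta=\theta_03^{-J}$. Here $\theta_0\le1/4$ is a small positive constant that depends only on $\varepsilon$. We take it small enough that, for every $J\ge1$,
$$e^{1/\theta}\ge(K^J/\theta)^{20}.\tag{5}$$
Below, $C$ denotes constants that depend only on $\varepsilon$ and not on the choice of $\theta_0$.

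**Algorithm 1 (one period).** For $k=1,\dots,N-1$, run (1) with the following pairs $(\eta,\beta)$, which form *pulse $k$*.

- **Case A: $\kappa\delta\le1$.** Put
$$\tau=\kappa\theta^{-4},\quad \xi=\frac\delta\tau,\quad c_k=\tau h_k,\quad\gamma_k=\frac{K^{-\nu(k)/2}}{\tau},\quad T_k=\Big\lceil\frac1{\theta\gamma_k}\Big\rceil.$$
Use $(-c_k,0)$, then $(0,-1-\xi)$, then $(0,0)$. Then use $(0,(1-\gamma_k)^2)$ for $2T_k-1$ iterations.
- **Case B: $\kappa\delta>1$.** Use $(h_k/\kappa,0)$. Then use $(0,0)$ for $\lceil1/(\theta\delta)\rceil$ iterations.

### B. Features of the schedule

Case B consists of Newton steps separated by gossip. Case A rests on three ideas.

- **A long gossip step on the tracker.** The first iteration moves $x$ by $cH^{-1}s$, which adds $cs$ to the tracker whatever the Hessians are. The second iteration takes this move back. In between, the enlarged tracker is mixed once, which produces the step $-c\Delta s$.
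- **Momentum preserves the step.** The move leaves a residue of about $-c\Delta H^{-1}s$ in $x$. Under plain gossip, its sum over time would be as large as the move's disagreement part and opposite in sign. Under heavy-ball gossip, that sum is multiplied by $1-\beta$.
- **Incomplete cleaning suffices.** A pulse of strength $c$ lasts a multiple of $\sqrt c$ iterations, which may be too short to remove the residue. The ordering of the $h_k$ keeps the accumulated residue harmless.

### C. Convergence of the schedule

The substitution $x\mapsto H_0^{1/2}x$, $s\mapsto H_0^{-1/2}s$ lets us assume $I\preceq H\preceq\kappa I$. On the consensus subspace define
$$\Sigma=\Pi H^{-1}\Pi,\qquad B=\Sigma^{1/2}(\Pi H\Pi)\Sigma^{1/2}.$$
The arithmetic–harmonic mean inequality for matrices gives $B\succeq I$, and clearly $B\preceq\kappa I$. We use three errors:

- the consensus error $q:=(I-\Pi)x$;
- the tracking error $v:=(I-\Pi)u$, where $u:=s-Hq$;
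- the optimality error $w:=\Sigma^{1/2}\Pi u$.

On $\mathcal Z$ we have $\Pi u=\Pi H\Pi x$, so $(q,v,w)$ determines $(x,s)$. From (2),
$$u^+=Wu-\Delta Hq+H\Pi(x^+-x).\tag{6}$$
The Newton direction $p:=H^{-1}s=H^{-1}\Pi u+H^{-1}v+q$ satisfies
$$\|p\|\le\|w\|+\|v\|+\|q\|.\tag{7}$$
Suppose that a pulse changes $\Pi x$ by $-\eta\Pi p$, where $p$ is taken at its start. Then (6) shows that it changes $w$ to
$$w'=w-\eta B(w+e^0),\qquad\|e^0\|\le\|v\|+\kappa\|q\|.\tag{8}$$
Here $e^0=\Sigma^{-1/2}\Pi H^{-1}(v+Hq)$, and we used $\|\Sigma^{-1/2}\Pi H^{-1}\|\le1$.

The first lemma collects estimates for heavy-ball gossip.

**Lemma 4.1.** *Let $0<\gamma\le\frac12$, $\beta=(1-\gamma)^2$ and $b\in[0,1]$. Define $r_{-1}=r_0=1$ and $r_{j+1}=(1-b+\beta)r_j-\beta r_{j-1}$. For $j\ge0$:*

*(a) $|r_j|\le4$.*

*(b) If $b\le\gamma^2$, then $0\le r_j\le1$ and $|r_j-r_{j-1}|\le\gamma$.*

*(c) If $b\ge\gamma^2$, both characteristic roots have modulus $1-\gamma$, and $|r_j|\le(j+2)(1-\gamma)^j$.*

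The second lemma shows that the steps $h_k$ tolerate relative errors with memory. Put $\Phi(x)=\min\{1,x^{-3}\}$.

**Lemma 4.2.** *Let $A\succeq I/R$ and $G_1,\dots,G_{N-1}$ be symmetric matrices with a common orthonormal eigenbasis, and suppose that $0\preceq G_k\preceq\Phi(A)^2$. Let $z_k$ be vectors, let $y_k\ge0$, and put $E_k=\|z_k\|+y_k$. Suppose that*
$$z_{k+1}=G_k(I-h_kA)z_k+h_kA(I+A)^{-1}e_k,\qquad\|e_k\|\le C_1\theta E_k\qquad(1\le k<N),\tag{9}$$
$$y_k\le\phi_ky_1+C_1\theta\sum_{j=1}^{k-1}\frac{h_jE_j}{(k-j)^\alpha}\qquad(1\le k\le N),\tag{10}$$
*where $\phi_k\le1$ and $\phi_N\le\frac14$. If $\theta_0$ is small enough in terms of $\varepsilon$ and $C_1$, then $E_N\le E_1/2$.*

The lemmas are proved in Appendices I and II. From now on, the index $k$ refers to the start of pulse $k$, and the index $N$ to the end of the period.

**Proposition 4.3.** *Suppose that Assumptions 2.1 and 2.2 hold. Under Algorithm 1, system (2) satisfies the hypotheses of Lemma 4.2, with $C_1$ depending only on $\varepsilon$, for the following choices.*

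- *Case A: $z=(v,\theta w)$, $y=\kappa\theta^{-2}\|q\|$, $A=\operatorname{diag}(\tau\Delta,\delta B)$ and $G_k=\operatorname{diag}(W^{2T_k},I)$. The first blocks act on $\ker\Pi$.*
- *Case B: $z=w$, $y=(\|v\|+\kappa\|q\|)/\theta$, $A=B/\kappa$ and $G_k=I$.*

*Proof.* **Case A.** We have $A\succeq\delta I=I/R$. The bound on $G_k$ holds on the second block because $\delta B\preceq I$. It holds on the first because $T_k\ge3\tau$, so that $(1-b)^{2T_k}\le e^{-6\tau b}\le\Phi(\tau b)^2$ for $b\in[0,1]$. Also, (7) gives $\|p\|\le2E/\theta$.

*Step 1: the effect of one pulse.* Drop the index $k$ and put $\beta=(1-\gamma)^2$. Write $r_j$ for the polynomial of Lemma 4.1 evaluated at $\Delta$. Let $x,q,u,v,p$ be the values at the start of the pulse, and let primes mark the values at its end. With $F:=W^2+(1+\xi)\Delta$,
$$x(1)=Wx+cp,\qquad x(2)=Fx-c(\Delta+\xi I)p,\qquad x(2+j)=r_jx(2)\quad(0\le j\le2T).$$
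The mean $\Pi x$ changes by $-c\xi\Pi p=-h\delta\Pi p$ and is constant after time $2$. Put $\tilde p=(I+\xi\Delta^+)p$, so that $\|\tilde p\|\le2\|p\|$. Then $q(2)=Fq-c\Delta\tilde p$, and
$$q'=\Lambda q-c\Delta r_{2T}\tilde p,\qquad\Lambda:=r_{2T}F.\tag{11}$$
Applying (6) gives
$$
\begin{aligned}
u(2)&=W^2u-\Delta(WH+HW)q-c\Delta Hp-c\xi H\Pi p,\\
u'&=W^{2T}u(2)-\Delta\sum_{j=0}^{2T-1}W^{2T-1-j}Hr_jq(2).
\end{aligned}
$$
Now use $Hp=u+Hq$ and project onto $\ker\Pi$. With $Z_j:=(I+\tau\Delta)W^{2T-1-j}$ we obtain
$$v'=W^{2T}(I-c\Delta)v-c\Delta(I+\tau\Delta)^{-1}(e^1+e^2+e^3),\tag{12}$$
where
$$
\begin{aligned}
e^1&=(I+\tau\Delta)W^{2T}\Big[\tfrac1c(I+W)v+\tfrac1c(WH+HW)q+Hq+\xi\Delta^+H\Pi p\Big],\\
e^2&=\frac1c\sum_{j=0}^{2T-1}Z_jHr_jFq,\qquad e^3=-\sum_{j=0}^{2T-1}Z_jH\Delta r_j\,\tilde p .
\end{aligned}
$$

*Step 2: auxiliary bounds.* Since $\kappa\le K^J$, we have $1/\gamma\le\theta^{-4}K^{2J}$. Therefore (5) implies
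$$(2T+2)(1-\gamma)^{T-1}\le\gamma^2,\qquad\ln(2T)\le1/\theta .$$
At an eigenvalue $b$ of $\Delta$, the eigenvalue of $F$ is $1-b(1-b-\xi)$. It lies in $[0,2]$ always, and in $[0,1]$ when $b\le\gamma^2$. Lemma 4.1 now yields, for $T\le j\le2T$,
$$\|r_j\|\le1,\quad\|\Delta r_j\|\le\gamma^2,\quad\|r_T-r_{T-1}\|\le\gamma,\quad\|\Lambda\|\le1,\quad\|\Delta\Lambda\|\le2\gamma^2.\tag{13}$$
We also have $\|\Delta W^t\|\le1/(t+1)$ and $\|\Delta^iW^t\|\le(i/t)^i$. Since $T\ge\tau/\theta$, these give
$$\sum_{j=0}^{2T-1}\|Z_j\|\le2T+\tau(1+\ln2T)\le4T,\qquad\|\Delta^iZ_j\|\le CT^{-i}\quad(j<T,\ i=0,1,2).\tag{14}$$

*Step 3: the errors in (12).* Using $c\ge\tau/2$, $\xi\|\Delta^+\|\le1/\tau$ and $T/c\le4/\theta$, we get
$$\|e^1\|\le C\Big(\frac{\|v\|}\tau+\kappa\|q\|+\frac\kappa\tau\|p\|\Big)\le C\theta E,\qquad\|e^2\|\le\frac{C\kappa\|q\|}\theta\le C\theta E.$$

The term $e^3$ requires cancellation. Put $\dot r_j=r_j-r_{j-1}$, so that $\dot r_0=0$ and $\Delta r_j=\beta\dot r_j-\dot r_{j+1}$. Put $Y_j=(\beta I-W)Z_j$. Since $Z_{j-1}=WZ_j$, two summations by parts give
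$$
\begin{aligned}
\sum_{j=0}^{T-1}Z_jH\Delta r_j&=\sum_{j=1}^{T-1}Y_jH\dot r_j-Z_{T-1}H\dot r_T\\
&=Y_{T-1}Hr_{T-1}-Y_1H-\sum_{j=1}^{T-2}\Delta Y_{j+1}Hr_j-Z_{T-1}H\dot r_T .
\end{aligned}
$$
Here $\beta I-W=\Delta-(1-\beta)I$, with $1-\beta\le2\gamma$ and $1/T\le\gamma$. So (14) gives $\|Y_j\|\le C\gamma$ and $\|\Delta Y_j\|\le C\gamma/T$ for $j<T$. By Lemma 4.1(a) and (13), the displayed sum has norm at most $C\kappa\gamma$.

By (13) and (14), the terms with $j\ge T$ contribute at most $4\kappa T\gamma^2\le8\kappa\gamma/\theta$. Since $\kappa\gamma\le\theta^4$,
$$\|e^3\|\le C\kappa\gamma\theta^{-1}\|p\|\le C\theta E.$$

Thus (12) is the first block of (9). The second block is (8) with $\eta=h\delta$. Its error is $-\theta(I+\delta B)e^0$, of norm at most $2\theta E$.

*Step 4: the consensus error.* Restore the pulse indices. Among the $k-j$ integers $j,\dots,k-1$ there is an $i$ with $M^{\nu(i)+1}>k-j$. For this $i$ we have $\gamma_i^2\le K\tau^{-2}(k-j)^{-\alpha}$.

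Unroll (11). All its matrices are polynomials in $\Delta$. In the term created by pulse $j$, attach the factor $\Delta$ to the polynomial of pulse $i$ and apply (13). This gives
$$\|q_k\|\le\phi_k\|q_1\|+\sum_{j<k}\tau h_j\,\frac{2K}{\tau^2(k-j)^\alpha}\,\frac{4E_j}\theta,\qquad\phi_k:=\Big\|(I-\Pi)\prod_{i<k}\Lambda_i\Big\|\le1 .$$
Multiplying by $\kappa\theta^{-2}$ yields (10). Finally, pulse $i=M^{J-1}$ shows that
$$\phi_N\le2\gamma_i^2/\delta\le K/\tau^2\le\tfrac14$$
when $\theta_0$ is small. This settles Case A.

**Case B.** Here $I/R\preceq A\preceq I$, and (8) with $\eta=h_k/\kappa$ is (9). Put $T=\lceil1/(\theta\delta)\rceil\le2\kappa/\theta$. We have $\eta\le2K$ and $\|p\|\le E$. During the pulse, $\|q(t)\|\le C(1-\delta)^{t-1}E$ for $t\ge1$. By (6), $\|v(1)\|\le C\kappa E$, and $v(t+1)=Wv(t)-\Delta Hq(t)$ for $t\ge1$. Therefore, by (5),
$$y_{k+1}\le C\theta^{-1}\kappa T(1-\delta)^{T-1}E_k\le C\kappa^2\theta^{-2}e^{-1/\theta}E_k\le C\theta h_kE_k.$$
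This is (10) with $\phi_1=1$ and $\phi_k=0$ for $k>1$. ∎

We can now prove the main result.

**Theorem 4.4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For all $\kappa\ge1$ and $\delta\in(0,1)$, and on every instance that satisfies Assumptions 2.1 and 2.2, Algorithm 1 has*
$$\mathcal T\le C_\varepsilon\min\{\kappa,1/\delta\}\,\max\{\kappa,1/\delta\}^{1/2+\varepsilon}.$$
*Convergence is global for quadratic objectives. In general it is local, in the sense of Lemma 2.3.*

*Proof.* The period starts with $\beta=0$, so its outcome does not depend on $x^-$. The quantity $E$ is a norm on the pairs $(x,s)$ with $\Pi(s-Hx)=0$. By Proposition 4.3 and Lemma 4.2, one period halves this norm. Hence $\operatorname{spr}\mathcal M\le\frac12$ and $\mathcal T\le\ell/\ln2$.

At most $M^{J-l}$ indices $k<N$ have $\nu(k)=l$, and $\sqrt K<M$. In Case A, therefore,
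$$\ell=\sum_{k<N}(2T_k+2)\le C\frac\tau\theta\sum_{l<J}M^{J-l}K^{l/2}\le C\kappa\theta^{-5}N.$$
In Case B, $\ell\le C\delta^{-1}\theta^{-1}N$. Finally $K^J<2KR$, so (4) gives
$$\theta^{-5}N=\theta_0^{-5}(K^J)^{1/\alpha+5\ln3/\ln K}\le C\theta_0^{-5}R^{1/2+\varepsilon}.\qquad∎$$

**Remark 4.1 (Sharpness).** Let $\mathcal T^*(\kappa,\delta)$ be the best worst-case time constant over all schedules. Theorems 3.2 and 4.4 give
$$\lim_{\delta\to0}\frac{\ln\mathcal T^*}{\ln(1/\delta)}=\frac12\quad\text{for each }\kappa,\qquad\lim_{\kappa\to\infty}\frac{\ln\mathcal T^*}{\ln\kappa}=\frac12\quad\text{for each }\delta .$$
For constant parameters, Theorem 3.1 shows that the first exponent is at least $1$. When $\kappa$ and $1/\delta$ both grow, our bounds differ by the factor $\min\{\kappa,1/\delta\}^{1/2}R^\varepsilon$.

**Remark 4.2 (Large transients are unavoidable).** For any parameters, (2) gives
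$$s(t)-Hx(t)=s(0)-Hx(0)-\Delta\sum_{j<t}s(j).$$
Start from $x(0)=x(-1)=0$, with $s(0)$ a unit eigenvector of $\Delta$ for the eigenvalue $\delta$. If the iteration converges, taking the inner product with $s(0)$ gives $\sum_j\|s(j)\|\ge1/\delta$. Any bound $\|s(t)\|\le D\rho^t$ thus has $D\ge(1-\rho)/\delta$. So acceleration in $\delta$ forces the tracker to overshoot. For nonquadratic objectives, the neighbourhood in Lemma 2.3 may be very small.

## V. An example: identical Hessians

The experiments in [1] split the data homogeneously, and $\kappa=1$ is the idealization of that setting. In this case a much simpler schedule attains the exact order in Theorem 3.2. Put
$$\gamma=\sqrt\delta,\qquad\beta=(1-\gamma)^2,\qquad T=\lceil4\gamma^{-1}\ln(1/\gamma)\rceil.$$
One period consists of the pairs
$$(1,0),\ (0,0),\ \underbrace{(0,\beta),\dots,(0,\beta)}_{T},\ (2,0),\ (2+\beta,\beta),\ \underbrace{(0,\beta),\dots,(0,\beta)}_{T}.$$

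**Proposition 5.1.** *There is an absolute constant $\delta_0>0$ such that, for $\delta\le\delta_0$, this schedule has $\mathcal T\le17/\sqrt\delta$ under Assumptions 2.1 and 2.2 with $\kappa=1$.*

*Proof.* The first two iterations annihilate the consensus mode of (3). Take $0\le\lambda\le1-\delta$ and $|x(0)|+|s(0)|\le1$. All implied constants below are absolute.

By Lemma 4.1(c), a run of $T$ pairs $(0,\beta)$ multiplies the size of $(x,x^-)$ by $O(T(1-\gamma)^T)=O(\gamma)$. Define $\psi(t)=x(t)-\beta s(t-1)$. Whenever $t\ge1$ and $\beta_t=\beta$, (3) gives
$$\psi(t+1)=\lambda\psi(t)-\eta_ts(t).$$
At the end of a run we recover $s$ from $s(t-1)=(x(t)-\psi(t))/\beta$ and (3). So the first half of the period ends with $x=O(\gamma)$ and $s=O(1)$.

Restart the clock there. Up to errors $O(\gamma)$, we have $\psi(1)=-(2+\beta)s(0)$ and $s(1)=(\lambda-2)s(0)$. Therefore
$$\psi(2)=2(2+\beta)(1-\lambda)s(0)+O(\gamma).$$
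Since $(1-\lambda)\lambda^T\le1/T$, we get $\psi(T+2)=O(\gamma)$. The period thus ends with $|x|+|s|=O(\gamma)$, which is at most $\sqrt\gamma$ for small $\delta$. Hence $\mathcal T\le2(2T+4)/\ln(1/\gamma)\le17/\gamma$. ∎

## VI. Conclusion

For symmetric positive semidefinite weights, constant momentum cannot improve the $1/\delta$ order of the local time constant of HBNET-GIANT. Periodic signed parameters lower the exponent to $1/2+\varepsilon$ for every fixed $\kappa$, and no periodic schedule goes below $1/2$. The messages and the memory of the method are unchanged. Algorithm 1 establishes what the recursion can achieve. Its constants are large, and we make no claim about its practical performance.

Three questions remain open here. The first is the joint dependence on $\kappa$ and $\delta$. The second is whether nonnegative parameters reach the exponent $1/2$ when the Hessians differ. The third is whether a schedule with no momentum can do so.

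## Appendix I. Proof of Lemma 4.1

Let $z_1,z_2$ be the roots of $z^2-(1-b+\beta)z+\beta$. They satisfy
$$(1-z_1)(1-z_2)=b,\qquad(z_1-z_2)^2=(\gamma^2-b)\big((2-\gamma)^2-b\big).$$
Checking $j=-1$ and $j=0$ shows that
$$r_j=z_1^{j+1}+(1-z_1)U_j,\qquad U_j:=\sum_{i=0}^jz_1^iz_2^{j-i}.$$

If $b\le\gamma^2$, both roots lie in $(0,1]$. Then $0\le r_j\le z_1^{j+1}+(1-z_1)\sum_{i\le j}z_1^i=1$. From $r_{j+1}-r_j=\beta(r_j-r_{j-1})-br_j$ we get $|r_j-r_{j-1}|\le b/(1-\beta)\le\gamma$. This proves (b), and (a) in this range.

If $b\ge\gamma^2$, the roots are conjugate. Their modulus is $1-\gamma$, and $|1-z_1|=\sqrt b$. The bound $|U_j|\le(j+1)(1-\gamma)^j$ proves (c).

For (a) in this range, use $|U_j|\le1/\gamma$ when $b\le2\gamma^2$. When $b>2\gamma^2$, use $|U_j|\le2/|z_1-z_2|\le2/\sqrt{b-\gamma^2}$. In both cases $|r_j|\le1+2\sqrt2<4$. ∎

## Appendix II. Proof of Lemma 4.2

In this appendix $C$ may also depend on $C_1$. For integers $0\le j<k\le N$ and $x>0$, put
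$$\Psi_{j,k}(x)=\Phi(x)^{k-j}\prod_{j<i<k}|1-h_ix|.$$

*Step 1: aligned blocks.* We have $|Q|\le1$ on $[0,1/K]$ and $|Q|\le K^{-3}$ on $[1/K,2]$. For $y\ge1$, the standard Chebyshev polynomial of degree $M-1$ is at most $(2y)^{M-1}$. So for $x\ge2$,
$$|Q(x)|\le K^{-3}(4x-6)^{M-1}\le K^{-3}x^{2(M-1)}.$$
Together these bounds give $\Phi(x)^M|Q(x)|\le\Phi(Kx)$ for all $x>0$.

Call $[j,j+M^i]$ a *block of level $i$* if $M^i$ divides $j$. A block of level $i+1$ consists of $M$ blocks of level $i$, separated by the steps $K^i/a_1,\dots,K^i/a_{M-1}$. By induction, every block of level $i$ satisfies
$$\Psi_{j,j+M^i}(x)\le\Phi(K^ix).\tag{15}$$

*Step 2: anchored intervals.* Let $D=k-j$ and $M^l\le D<M^{l+1}$. Call $[j,k]$ *anchored* if one endpoint is divisible by $M^l$ and no interior point is divisible by $M^{l+1}$.

Starting from that endpoint, tile the interval by blocks according to the base-$M$ digits of $D$, largest first. There are fewer than $M$ blocks of each level. If the far endpoint of a level-$i$ block is interior, it has $\nu=i$, so its factor in $\Psi_{j,k}$ is at most $\max\{1,K^{i+1}x\}$. By (15),
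$$\Psi_{j,k}(x)\le\prod_{\text{blocks}}\Theta(K^ix),\qquad\Theta(y):=\Phi(y)\max\{1,Ky\},$$
where $i$ is the level of the block.

We have $\Theta(y)\le K\min\{1,y^{-2}\}$ for all $y$, and $\Theta(y)\le1$ outside $(1/K,K)$. At most two levels have $K^ix\in(1/K,K)$. Treating one block of level $l$ separately gives
$$\Psi_{j,k}(x)\le K^{2M+1}\min\{1,(K^lx)^{-2}\}\le C\min\{1,(D^\alpha x)^{-2}\}.\tag{16}$$

*Step 3: general intervals.* Now let $l$ be the highest base-$M$ position at which $j$ and $k$ differ, and put $k^*=M^l\lfloor k/M^l\rfloor$. Then $j<k^*\le k$, $\nu(k^*)=l$ and $D<M^{l+1}$. The interval $[j,k^*]$ is anchored, and so is $[k^*,k]$ when $k>k^*$. Define
$$\Gamma_{j,k}=\begin{cases}D^{-\alpha},&k=k^*,\\K^{l+1}D^{-2\alpha},&k>k^*.\end{cases}$$
In both cases $\Gamma_{j,k}\ge D^{-\alpha}$.

If $k>k^*$, one of the two pieces has length at least $D/2$. So (16) gives
$$\Psi_{j,k}(x)\le C(1+K^{l+1}x)\min\{1,(D^\alpha x)^{-2}\}.$$
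It follows in both cases that $x\Psi_{j,k}(x)\le C\Gamma_{j,k}$.

Unroll (9) in the common eigenbasis. At an eigenvalue $x$ of $A$, the multiplier of $h_je_j$ in $z_k$ has modulus at most $x\Psi_{j,k}(x)$ if $D\ge2$, and at most $1$ if $D=1$. For $k\ge2$, the multiplier of $z_1$ has modulus at most $\Psi_{0,k}(x)$. This is at most $C$, because $[0,k]$ is anchored. For $k=N$ it is at most $\Phi(K^J/R)\le1/8$, by (15). Adding (10), we obtain
$$E_k\le CE_1+C\theta\sum_{j=1}^{k-1}\Gamma_{j,k}h_jE_j,\qquad E_N\le\tfrac14E_1+C\theta\sum_{j=1}^{N-1}\Gamma_{j,N}h_jE_j.\tag{17}$$

*Step 4: a comparison sequence.* Let $k_0,k_1,\dots$ be the base-$M$ digits of $k$, and define
$$\omega(k)=\prod_i(1+k_i)^{-\alpha},\qquad g_k=K^{J-\nu(k)}\omega(k).$$
Each factor of $\omega$ is at least $1/K$. Thus $g_k\ge1$ for $1\le k<N$, while $g_N=2^{-\alpha}\in[\frac14,1]$. Also,
$$\sum_{0\le a<M^i}\omega(a)=\Big(\sum_{m=1}^Mm^{-\alpha}\Big)^i\le3^i,$$
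because $\alpha\ge3/2$. We claim that
$$\sum_{j=1}^{k-1}\Gamma_{j,k}h_jg_j\le C3^Jg_k.\tag{18}$$
Since $h_jg_j\le K^{J+1}\omega(j)$, it suffices to bound $\sum_j\Gamma_{j,k}K^{\nu(k)}\omega(j)/\omega(k)$ by $C3^J$.

First we show that
$$\frac{\Gamma_{j,k}K^{\nu(k)}}{\omega(k)}\le\frac{K^{l+2}}{(k^*-j)^\alpha\,\omega(k^*)}.\tag{19}$$
This is immediate if $k=k^*$. Otherwise $\omega(k)=\omega(k^*)\omega(k-k^*)$. The nonzero digits of $k-k^*$ lie between positions $\nu(k)$ and $\log_MD$. Hence $\omega(k-k^*)\ge K^{\nu(k)-1}D^{-\alpha}$, and (19) follows.

Next fix $l$, and with it $k^*$. Group the indices $j$ according to the least $i\ge0$ with $k^*-j\le M^i$. Then $i\le l+1$ and $(k^*-j)^{-\alpha}\le K^{1-i}$. The digits of $j$ above position $l$ agree with those of $k^*$. Its digits in positions $i,\dots,l-1$ all equal $M-1$. Hence
$$\omega(j)\le K^{i-l+1}\,\omega(k^*)\,\omega(j\bmod M^i).$$
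The residues modulo $M^i$ are distinct within a group. By (19), each group therefore contributes at most $K^43^i$. Summing over $i\le l+1$ and $l\le J$ proves (18).

*Step 5: contraction.* Recall that $\theta3^J=\theta_0$. For small $\theta_0$, induction on $k$ using (18) and the first inequality in (17) gives $E_k\le Cg_kE_1$. The second inequality in (17) then gives
$$E_N\le(\tfrac14+C\theta_0)E_1\le\tfrac12E_1.\qquad∎$$
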